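\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TX}{\mathcal{X}}
\newcommand{\TY}{\mathcal{Y}}
\newcommand{\TZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bal}{\operatorname{Bal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{Locality-Sensitive Hashing of Tensor Trains\\ in Time Nearly Linear in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of order $N$, mode dimension $d$ and tensor train (TT) rank $r$ is described by $Ndr^2$ numbers, and one would like to hash it in time proportional to $N$. The known tensorized random projections do not achieve this with the collision probabilities of E2LSH or SimHash. Their internal width must grow linearly with $N$, so the best known running time is quadratic in $N$. We remove this factor of $N$ by giving up linearity. We construct a data-oblivious random map that preserves norms exactly, preserves the distance between any two tensors of TT or CP rank at most $r$ up to relative error $\varepsilon$ in mean square, and runs in time $\tO(Nr^3(d+r/\varepsilon^2))$. The smallest relative distance to be resolved enters only through logarithms, and nothing is assumed about the conditioning of the input. The map gives two hash families, BT-E2LSH and BT-SRP, that reproduce the classical collision probabilities in nearly linear time and space. Its main ingredient is a two-sample correction that restores a Gram matrix exactly after subsampling. Using Lieb's concavity theorem, we show that the biases of these corrections telescope along the train.
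\end{abstract}

\section{Introduction}

Locality-sensitive hashing (LSH) \cite{IM} finds near neighbours by making close points collide more often than distant ones. Its two standard instances are E2LSH \cite{DIIM} for Euclidean distance and sign random projection (SRP, or SimHash) \cite{Cha} for cosine similarity. Both round the inner product of the input with a Gaussian vector. For a tensor with $N$ modes of dimension $d$, that vector has $d^N$ entries. Tensors of high order are therefore kept in CP or tensor train (TT) format, and the hash must be computed from that format.

Verma and Pratap \cite{VP} posed this problem and asked for space and time linear in $N$. They replace the Gaussian vector by a random CP or TT tensor of rank $R$, following \cite{RR20,RR21}. A hash value of an input of TT rank $r$ then costs $O(Nd\max\{R,r\}^3)$ operations. This is linear in $N$ if $R$ is bounded, but with bounded $R$ the Gaussian collision probabilities are lost (Remark~\ref{rem:counter}). The reason is common to the known linear sketches for tensors. Each mode passes through a random map of some width $m$, which perturbs the squared norm with relative variance about $1/m$. There are $N$ such maps, so $m$ must be of order $N$, and the total work is at least of order $Nm$, that is, $N^2$.

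A hash function need not be linear, and we use this freedom to reach the goal of \cite{VP} up to logarithmic factors in $N$. Throughout, $\varepsilon$ is the accuracy and $\zeta$ is the smallest distance of interest relative to the norm. The notation $\tO$ hides powers of $\log(Ndr/(\varepsilon\zeta))$. Our contributions are as follows.

\begin{itemize}
\item We define the \emph{balanced tree sketch} $F$ (Definition~\ref{def:sketch}), a nonlinear map into dimension $\tO(r/\varepsilon^2)$ whose randomness is drawn independently of the data. It satisfies $\|F(\TX)\|=\|\TX\|$, and for \emph{all} $\TX,\TY$ of TT rank at most $r$,
\[
\Big(\E\big(\|F(\TX)-F(\TY)\|-\|\TX-\TY\|\big)^2\Big)^{1/2}\le\varepsilon\max\{\|\TX-\TY\|,\ \zeta\|\TX\|\}.
\]
It is stored in $\tO(N(d+r/\varepsilon^2))$ bits and evaluated in time $\tO(Nr^3(d+r/\varepsilon^2))$ (Theorem~\ref{thm:main}). For comparison, the usual exact computation of one inner product of two tensor trains takes time $O(Ndr^3)$.

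\item We obtain hash families BT-E2LSH and BT-SRP with the same cost. At all distances above the resolution $\zeta$, they separate two tensors with the same probability as E2LSH and SRP, up to a factor $1\pm O(\varepsilon)$ (Theorems~\ref{thm:e2lsh} and~\ref{thm:srp}). Near neighbour search among tensor trains also reduces to low-dimensional Euclidean search in time nearly linear in $N$ (Corollary~\ref{cor:ann}).
\end{itemize}

Rescaling the output of a linear sketch would not be enough. In a sum of two rank-one tensors, the norms of the two terms drift separately. We instead restore the whole Gram matrix of an unfolding each time a mode is compressed. This biases inner products, and the difficulty is to keep $N$ such biases from adding up. For our correction, the bias at each mode is a small multiple of the drop of one potential function. That potential has total range $O(\sin^2\theta)$, where $\theta$ is the angle between the inputs, however many modes there are.

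\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:background} fixes notation and states the tools we use. Section~\ref{sec:analysis} contains the constructions and their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{LSH and linear sketches for tensors}

Rakhshan and Rabusseau \cite{RR20,RR21} introduced CP and TT random projections. Verma and Pratap \cite{VP} round them to obtain CP-E2LSH, TT-E2LSH, CP-SRP and TT-SRP. They derive the collision probabilities from a normal limit, which they assert also for fixed $N\ge3$ and fixed $R$ as $d\to\infty$. That limit does not hold.

\begin{remark}\label{rem:counter}
Let $\TX$ be the unit tensor with all entries equal. Apply the central limit theorem to each core of a TT-Rademacher tensor of rank $R$. As $d\to\infty$, its inner product with $\TX$ converges in law to $g\prod_{j=1}^{N-1}(\chi_j^2/R)^{1/2}$, where $g$ is standard normal, each $\chi_j^2$ is chi-squared with $R$ degrees of freedom, and all are independent. This variable has variance $1$ and mean absolute value $\sqrt{2/\pi}\,e^{-\Theta(N/R)}$, so it is not normal. If $R=o(N)$, it tends to $0$ in probability, and TT-E2LSH with a fixed bucket width fails to separate $\TX$ from $0$. For a CP-Rademacher tensor, the limit has mean absolute value at most $\sqrt R\,(2/\pi)^{N/2}$, so $R$ must be exponential in $N$.
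\end{remark}

Recent work identifies rank of order $N$ as the right scale for random tensor trains. Cama\~no, Epperly, Meyer and Tropp \cite{CEMT} show through fourth moments that it is necessary and sufficient for a random tensor train to stand in for a Gaussian vector. Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF} prove subspace embedding guarantees with rank linear in $N$. At this rank the projection tensor alone has order $dN^3$ parameters. The Gaussian networks of Ma and Solomonik \cite{MS} also have width at least of order $N$.

The best dependence on $N$ that we know of comes from the recursive sketch of Ahle et al.\ \cite{AKK}. It merges modes in pairs along a binary tree of width $\Theta(N/\varepsilon^2)$. Applied to the cores of a tensor train, it takes time $\tO(Ndr^2+N^2r^3/\varepsilon^2)$, and E2LSH or SRP can then be applied to its output. Table~\ref{tab:compare} compares the methods. Our bound is the smallest when $r$ and $\varepsilon^2d$ are below $N$ by polylogarithmic factors. For fixed $d$, $r$ and $\varepsilon$, it matches the size of the input up to logarithms.

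\begin{table}[ht]
\centering
\caption{Cost of one hash value for an input of TT rank $r$. The second and third rows are for constant accuracy.}\label{tab:compare}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method} & \textbf{Width} & \textbf{Time}\\
\hline
Reshaping, then E2LSH or SRP \cite{DIIM,Cha} & -- & $\Omega(d^N)$\\
CP projection \cite{VP} & $R=e^{\Omega(N)}$ & $e^{\Omega(N)}$\\
TT projection \cite{VP,CEMT,CDF} & $R=\Theta(N)$ & $O(N^2dr(N+r))$\\
Recursive sketch \cite{AKK} & $\Theta(N/\varepsilon^2)$ & $\tO(Ndr^2+N^2r^3/\varepsilon^2)$\\
BT-E2LSH, BT-SRP (this paper) & $\tO(r/\varepsilon^2)$ & $\tO(Ndr^3+Nr^4/\varepsilon^2)$\\
\hline
\end{tabular}
\end{table}

\subsection{Sources of the techniques}

Our binary tree, with randomized Hadamard transforms \cite{AC} and sampled index pairs at its nodes, is that of \cite{AKK}. Li, Hastie and Church \cite{LHC} used known norms to improve random projection estimates for vectors. The concavity we rely on is due to Wigner and Yanase \cite{WY} and Lieb \cite{Lieb}, and we treat it by the resolvent method of Lesniewski and Ruskai \cite{LR}. The two traces in our potential also occur in an inequality of Araki and Yamagami \cite{AY}. The dyadic argument in Theorem~\ref{thm:main} is modelled on the stability theorem for isometries of Hyers and Ulam \cite{HU}. To our knowledge, the two-sample correction and the telescoping bound on its bias are new.

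\section{Background}\label{sec:background}

\textbf{Notations:} Calligraphic capitals $\TX,\TY,\TZ$ denote real tensors. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the entrywise inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite (PSD) order. The matrix $[X_1|\cdots|X_D]$ is a horizontal concatenation, and $\mathbf 1$ is the all-ones vector. We count exact arithmetic operations and, as usual, charge $O(ab^2)$ for a QR or singular value decomposition of an $a\times b$ matrix with $a\ge b$.

\subsection{Locality-sensitive hashing}

\begin{definition}[LSH \cite{IM}]
A random hash function is $(R_1,R_2,P_1,P_2)$-sensitive if points at distance at most $R_1$ collide with probability at least $P_1$, and points at distance at least $R_2$ collide with probability at most $P_2$.
\end{definition}

Let $\mathbf a$ be a standard Gaussian vector, let $\omega>0$, and let $b$ be uniform on $[0,\omega]$. E2LSH \cite{DIIM} maps $\mathbf x$ to $\lfloor(\ip{\mathbf a}{\mathbf x}+b)/\omega\rfloor$. It separates two vectors at distance $s$ with probability
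\begin{equation}\label{eq:phi}
\varphi(s)=\E\min\{1,\ s|g|/\omega\},\qquad g\sim\mathcal N(0,1).
\end{equation}
SRP \cite{Cha} maps $\mathbf x$ to the sign of $\ip{\mathbf a}{\mathbf x}$. It separates two vectors at angle $\theta$ with probability $\theta/\pi$.

\subsection{Tensors}

For a tensor $\TX$ with $n$ modes and $0\le k\le n$, the \emph{unfolding} $\TX^{\langle k\rangle}$ is the matrix whose rows are indexed by the first $k$ modes and whose columns are indexed by the others. Thus $\TX^{\langle0\rangle}$ is a row and $\TX^{\langle n\rangle}$ is a column. The \emph{TT rank} is the largest rank of an unfolding, so it is subadditive.

\begin{definition}[TT format \cite{Ose}]
A tensor is given in TT format of rank at most $r$ if it is presented as $\TX[i_1,\dots,i_n]=G_1[i_1]\cdots G_n[i_n]$, where each matrix $G_j[i]$ has at most $r$ rows and columns. The core $G_j$ is \emph{right-orthonormal} if $\sum_iG_j[i]G_j[i]^T=I$.
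\end{definition}

If the modes have dimension $p$, then $O(npr^3)$ operations bring a nonzero tensor in this format to \emph{canonical form} \cite{Ose}. By this we mean $\|\TX\|$ times a product of right-orthonormal cores whose sizes are the ranks of the unfoldings.

A CP decomposition with $r$ terms is a TT format of rank at most $r$ with diagonal inner cores, so all our results cover CP inputs. We assume that $N\ge2$ and $d$ are powers of two. To arrange this, pad with zeros and take outer products with a fixed unit vector. This preserves ranks and inner products and at most doubles $N$ and $d$.

\subsection{Concentration inequalities}

For independent uniform signs $\sigma_a$, vectors $v_a$ in a Euclidean space and an integer $\nu\ge1$, the inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:khin}
\Big(\E\Big\|\sum_a\sigma_av_a\Big\|^{2\nu}\Big)^{1/\nu}\le2\nu\sum_a\|v_a\|^2 .
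\end{equation}

\begin{theorem}[Matrix Chernoff bound \cite{Tro}]\label{thm:chernoff}
Let $Z$ be a sum of independent PSD matrices of size at most $r$, each of operator norm at most $L$, with $\E Z=I$. Then $\Pr[\|Z-I\|_{\rm op}>1/4]\le2r\,e^{-1/(48L)}$.
\end{theorem}

\section{Analysis}\label{sec:analysis}

We first analyse a single compression step on a block matrix. We then assemble these steps into the sketch, and finally derive the two hash families.

\subsection{Balanced sampling}

Let $X=[X_1|\cdots|X_D]$ be a nonzero matrix with blocks of equal width. Write $X=Ux$, where the columns of $U$ are an orthonormal basis of the column space of $X$, and split $x=[x_1|\cdots|x_D]$ accordingly. Put
\[
\rho_i=x_ix_i^T,\qquad \rho=\sum_i\rho_i\succ0,\qquad \rho_w=\sum_iw_i\rho_i\quad(w\in\R^D).
\]
We call $X$ \emph{$\Lambda$-flat} if $\rho_i\preceq(\Lambda/D)\rho$ for all $i$.

A \emph{selection} $S$ is a finite list of pairs $(i,a)$ with $i\in[D]$ and $a\ge0$. Let $x_S$ be the concatenation of the blocks $\sqrt a\,x_i$ over this list. The \emph{weight vector} $w$ of $S$ has $w_i$ equal to the sum of the numbers $a$ paired with $i$, so that $x_Sx_S^T=\rho_w$. We call $S$ \emph{good} for $X$ if $\frac34\rho\preceq\rho_w\preceq\frac54\rho$. Flatness and goodness depend on $X$ only through the matrices $X_iX_i^T$.

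A \emph{uniform selection} consists of $m$ independent uniform indices, each paired with $a=D/m$. Its weight vector satisfies
\begin{equation}\label{eq:moments}
\E w=\mathbf 1,\qquad \Cov(w)\preceq(D/m)I .
\end{equation}

\begin{definition}[Balanced sampling]\label{def:bal}
For good selections $S,S'$ with weight vectors $w,w'$, let
\[
\Bal(X;S,S')=\frac1{\sqrt2}\,U\Big[(\rho+\rho_w-\rho_{w'})^{1/2}\rho_w^{-1/2}x_S\ \Big|\ (\rho+\rho_{w'}-\rho_w)^{1/2}\rho_{w'}^{-1/2}x_{S'}\Big].
\]
\end{definition}

Both $\rho+\rho_w-\rho_{w'}$ and $\rho+\rho_{w'}-\rho_w$ are at least $\rho/2$, and the result does not depend on the choice of $U$. These two matrices are the Gram matrices of the two halves in the bracket. Hence $X'=\Bal(X;S,S')$ satisfies
\begin{equation}\label{eq:gram}
X'X'^T=XX^T .
\end{equation}
Each half absorbs the sampling error of the \emph{other} half. Given $S$, the change made to the Gram matrix of the first half therefore has mean zero, which will let us apply Jensen's inequality.

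\subsubsection{The potential}

For matrices $X,Y$ of the same size, define
\[
A(X,Y)=\tr\big((XX^T)^{1/2}(YY^T)^{1/2}\big),\qquad B(X,Y)=A(X^T,Y^T),\qquad \Phi=B-A .
\]
For a PSD operator $P$ on a Euclidean space, let
\[
q(v,P)=\sup_z\big(2\ip vz-\ip z{Pz}\big).
\]
If $v$ lies in the range of $P$, this equals $\ip v{P^+v}$, where $P^+$ is the pseudoinverse. As a supremum of linear functions of $(v,P)$, the function $q$ is jointly convex and subadditive. It is nonincreasing in $P$. Shifting the variable in the supremum gives, for every $z$,
\begin{equation}\label{eq:shift}
q(v,P)=2\ip vz-\ip z{Pz}+q(v-Pz,P).
\end{equation}
For PSD matrices $\rho,\tau$ and $t>0$, define two self-adjoint PSD operators on rectangular matrices:
\[
T(\rho,\tau)\,u=\rho^{1/2}u\,\tau^{1/2},\qquad P^t(\rho,\tau)\,u=\rho u+t\,u\tau .
\]
The next lemma collects the facts we need about them. Its concavity statement is classical \cite{WY,Lieb}.

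\begin{lemma}\label{lem:formulas}
Let $X=Ux$ and $Y=U'y$ have the same size, where $U$ and $U'$ have orthonormal columns. Put $\rho=xx^T$, $\tau=yy^T$, $\kappa=xy^T$ and $W=U^TU'$, and let $T=T(\rho,\tau)$ and $P^t=P^t(\rho,\tau)$. Here $\rho$ and $\tau$ may be singular. Then
\begin{equation}\label{eq:three}
\ip XY=\ip W\kappa,\qquad A(X,Y)=\ip W{TW},\qquad B(X,Y)=q(\kappa,T),
\end{equation}
and for every matrix $u$,
\begin{equation}\label{eq:integrals}
q(\kappa,T)=\frac1\pi\int_0^\infty q(\kappa,P^t)\frac{dt}{t^{1/2}},\qquad
\ip u{Tu}=\frac1\pi\int_0^\infty\big(\ip u{\rho u}-q(\rho u,P^t)\big)\frac{dt}{t^{3/2}} .
\end{equation}
The map $(\rho,\tau)\mapsto T(\rho,\tau)$ is concave and superadditive in the order $\preceq$. Under horizontal concatenation, $A$ is superadditive, and $B$ and $\Phi$ are subadditive.
\end{lemma}

\begin{proof}
The first two identities in \eqref{eq:three} follow from cyclicity of the trace. For the third, use $(X^TX)^{1/2}=x^T(\rho^+)^{1/2}x$ and the same formula for $Y$. This gives $B=\tr\big(\kappa^T(\rho^+)^{1/2}\kappa(\tau^+)^{1/2}\big)=\ip\kappa{T^+\kappa}$.

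Now work in eigenbases of $\rho$ and $\tau$. An entry that corresponds to eigenvalues $a$ and $b$ is multiplied by $\sqrt{ab}$ under $T$ and by $a+tb$ under $P^t$. If $ab=0$, that entry of $\kappa$ vanishes. So $\kappa$ lies in the range of $T$, which completes \eqref{eq:three}. Entries with $ab=0$ contribute nothing to either side of either identity in \eqref{eq:integrals}. For $ab>0$, use
\[
\int_0^\infty\frac{t^{-1/2}\,dt}{a+tb}=\frac\pi{\sqrt{ab}},\qquad a-\frac{a^2}{a+tb}=\frac{tab}{a+tb}.
\]
The operator $P^t$ is linear in $(\rho,\tau)$, and $\rho,\tau,\kappa$ are additive under horizontal concatenation. The last two assertions therefore follow from \eqref{eq:integrals} and the convexity and subadditivity of $q$.
\end{proof}

\subsubsection{The effect of one step}

Fix two nonzero $\Lambda$-flat matrices $X=Ux$ and $Y=U'y$ of the same size, each with $D$ blocks, where $U$ and $U'$ are orthonormal bases of their column spaces. Define $\tau_i=y_iy_i^T$ and $\kappa_i=x_iy_i^T$, and define $\tau,\kappa,\tau_w,\kappa_w$ as we did $\rho,\rho_w$. Write $T=T(\rho,\tau)$, $T_i=T(\rho_i,\tau_i)$, $T_w=T(\rho_w,\tau_w)$ and $W=U^TU'$. Put $\lambda=4\Lambda/m$ and
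\[
\Delta_A(u)=\ip u{Tu}-\sum_i\ip u{T_iu},\qquad \Delta_B=\sum_iq(\kappa_i,T_i)-q(\kappa,T).
\]
By Lemma~\ref{lem:formulas}, both are nonnegative, and
\begin{equation}\label{eq:Delta}
\Delta:=\sum_i\Phi(X_i,Y_i)-\Phi(X,Y)=\Delta_A(W)+\Delta_B .
\end{equation}
These quantities measure the effect of separating all $D$ blocks. The next lemma shows that sampling has at most a $\lambda$ fraction of that effect. All random selections and weights below take finitely many values.

\begin{lemma}\label{lem:gap}
Let $w\in\R^D$ be random, possibly with negative entries. Suppose that $\E w=\mathbf 1$ and $\Cov(w)\preceq(2D/m)I$, and that $\rho_w\succeq\rho/2$ and $\tau_w\succeq\tau/2$ always. Then for every $u$,
\[
\ip u{(T-\E T_w)u}\le\lambda\Delta_A(u),\qquad \E\,q(\kappa_w,T_w)-q(\kappa,T)\le\lambda\Delta_B .
\]
\end{lemma}

\begin{proof}
Fix $t>0$. Let $P_i=P^t(\rho_i,\tau_i)$, and take either $v_i=\rho_iu$ for all $i$ or $v_i=\kappa_i$ for all $i$. Let $P,v$ be the sums and $P_w,v_w$ the weighted sums. The hypotheses give $P_i\preceq(\Lambda/D)P$ and $P_w\succeq P/2\succ0$.

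Put $z=P^{-1}v$ and $e_i=v_i-P_iz$. Then $\sum_ie_i=0$, so $e_w:=v_w-P_wz=\sum_i(w_i-1)e_i$. By \eqref{eq:shift},
\[
\E\,q(v_w,P_w)-q(v,P)=\E\,q(e_w,P_w),\qquad \sum_iq(v_i,P_i)-q(v,P)=\sum_iq(e_i,P_i).
\]
Using in turn the lower bound on $P_w$, the covariance bound and the upper bound on $P_i$, we get
\[
\E\,q(e_w,P_w)\le2\,\E\ip{e_w}{P^{-1}e_w}\le\frac{4D}m\sum_i\ip{e_i}{P^{-1}e_i}\le\frac{4\Lambda}m\sum_iq(e_i,P_i).
\]
Now integrate over $t$ using \eqref{eq:integrals}. When $\rho$ and $\tau$ are positive definite, the first identity in \eqref{eq:integrals} holds for an arbitrary matrix $\kappa$, so it applies to $(\rho_w,\tau_w,\kappa_w)$. In the second identity, the terms $\ip u{\rho u}$ are linear in $\rho$ and cancel on both sides.
\end{proof}

The following lemma is the central estimate of the paper. The same quantity $\Delta$ bounds both the growth of the potential and the bias of the inner product.

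\begin{lemma}\label{lem:step}
Let $S,S'$ be independent, identically distributed selections that satisfy \eqref{eq:moments} and are always good for both $X$ and $Y$. Let $X'=\Bal(X;S,S')$ and $Y'=\Bal(Y;S,S')$. Then
\[
\E\,\Phi(X',Y')\le\Phi(X,Y)+\lambda\Delta,\qquad \big|\E\ip{X'}{Y'}-\ip XY\big|\le\lambda\Delta .
\]
\end{lemma}

\begin{proof}
Let $\tilde w=\mathbf 1+w-w'$. Lemma~\ref{lem:gap} applies to both $w$ and $\tilde w$. Define
\[
M=T^{-1}\kappa,\qquad M_w=T_w^{-1}\kappa_w,\qquad \Gamma=T_w-\E[T_{\tilde w}\mid w].
\]
Since $\E[\tilde w\mid w]=w$ and $\E w=\mathbf 1$, concavity gives
\begin{equation}\label{eq:Gamma}
0\preceq\Gamma\preceq T_w,\qquad \E T_w\preceq T,\qquad \E\Gamma\preceq T-\E T_{\tilde w}.
\end{equation}
The first halves in Definition~\ref{def:bal} are $\tilde x=\rho_{\tilde w}^{1/2}\rho_w^{-1/2}x_S$ and $\tilde y=\tau_{\tilde w}^{1/2}\tau_w^{-1/2}y_S$. They satisfy
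\[
\tilde x\tilde x^T=\rho_{\tilde w},\qquad \tilde y\tilde y^T=\tau_{\tilde w},\qquad \tilde x\tilde y^T=T_{\tilde w}M_w .
\]
The pair of second halves has the same distribution as $(\tilde x,\tilde y)$.

\emph{The potential.} By \eqref{eq:gram}, $A(X',Y')=A(X,Y)$. Subadditivity of $B$, \eqref{eq:three}, $\Gamma\succeq0$ and Lemma~\ref{lem:gap} give
\begin{align*}
\E B(X',Y')&\le\E B(U\tilde x,U'\tilde y)=\E\ip{M_w}{T_{\tilde w}M_w}\\
&\le\E\ip{M_w}{T_wM_w}=\E\,q(\kappa_w,T_w)\le B(X,Y)+\lambda\Delta_B .
\end{align*}
This proves the first claim.

\emph{The bias.} Since $\E[T_wM_w]=\E\kappa_w=\kappa$, we have
\[
\E\ip{X'}{Y'}=\E\ip W{T_{\tilde w}M_w}=\ip XY-\E\ip W{\Gamma M_w}.
\]
Split $M_w=M+(M_w-M)$ and apply the Cauchy--Schwarz inequality for the PSD form $\Gamma$ to each part. Together with $\Gamma\preceq T_w$, this gives
\begin{equation}\label{eq:cs}
|\ip W{\Gamma M_w}|\le\ip W{\Gamma W}+\tfrac12\ip M{\Gamma M}+\tfrac12\ip{M_w-M}{T_w(M_w-M)} .
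\end{equation}
By \eqref{eq:Gamma} and Lemma~\ref{lem:gap} applied to $\tilde w$, we have $\E\ip W{\Gamma W}\le\lambda\Delta_A(W)$ and $\E\ip M{\Gamma M}\le\lambda\Delta_A(M)$.

To bound $\Delta_A(M)$, note that $\ip\kappa M=\ip M{TM}=q(\kappa,T)$. Taking $z=M$ in the definition of each $q(\kappa_i,T_i)$ gives
\[
\sum_iq(\kappa_i,T_i)\ge2\ip\kappa M-\sum_i\ip M{T_iM}=q(\kappa,T)+\Delta_A(M).
\]
Hence $\Delta_A(M)\le\Delta_B$. For the last term of \eqref{eq:cs}, use $\E T_w\preceq T$ and Lemma~\ref{lem:gap}:
\begin{align*}
\E\ip{M_w-M}{T_w(M_w-M)}&=\E\,q(\kappa_w,T_w)-2\ip\kappa M+\ip M{(\E T_w)M}\\
&\le\E\,q(\kappa_w,T_w)-q(\kappa,T)\le\lambda\Delta_B .
\end{align*}
So the right side of \eqref{eq:cs} has expectation at most $\lambda(\Delta_A(W)+\Delta_B)=\lambda\Delta$.
\end{proof}

\subsection{The balanced tree sketch}

Let $\TX$ have $n$ modes of dimension $D$. A \emph{sweep} performs the following step for $k=n,n-1,\dots,1$. Write the unfolding $\TX^{\langle k-1\rangle}$ of the current tensor as $[X_1|\cdots|X_D]$, with blocks indexed by mode $k$. Replace it by $\Bal(\TX^{\langle k-1\rangle};S_k,S_k')$, and let the blocks of the result index the new mode $k$.

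\begin{definition}[Balanced tree sketch]\label{def:sketch}
Let $m$ be a power of two. A \emph{round} maps a nonzero tensor $\TX$ with $2n$ modes of dimension $p$ to a tensor with $n$ modes of dimension $2m$, as follows.
\begin{enumerate}
\item Multiply each mode by an independent diagonal matrix of uniform signs, and then by the orthogonal $p\times p$ Hadamard matrix.
\item For each $k\in[n]$, merge modes $2k-1$ and $2k$ into one mode of dimension $D=p^2$.
\item Perform a sweep with independent uniform selections of size $m$.
\end{enumerate}
If some selection is not good, the round instead returns the tensor whose first entry is $\pm\|\TX\|$ and whose other entries vanish. The sign is that of the lexicographically first nonzero entry of the round's input. The sketch $F:\R^{d\times\cdots\times d}\to\R^{2m}$ is the composition of $\log_2N$ independent rounds, with $F(0)=0$. All signs and selections are drawn once and shared by all inputs.
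\end{definition}

The value $F(\TX)$ depends only on the tensor $\TX$, and not on the cores that represent it. By \eqref{eq:gram} and the definition, every realization satisfies
\begin{equation}\label{eq:exact}
\|F(\TX)\|=\|\TX\|,\qquad F(a\TX)=aF(\TX)\quad(a\in\R).
\end{equation}

\subsubsection{Space and time}

\begin{lemma}\label{lem:time}
A round does not increase the TT rank. The map $F$ is described by $O(N(d+m\log(dm)))$ bits. On an input in TT format of rank at most $r$, it can be evaluated in time $O(N(d+m)r^2(r+\log(dm)))$.
\end{lemma}

\begin{proof}
Consider one round. Apply the signs and fast Hadamard transforms to the cores, and compute a canonical form $G_1,\dots,G_{2n}$. Then compute
\[
\Sigma_0=\|\TX\|^2,\qquad \Sigma_j=\sum_iG_j[i]^T\Sigma_{j-1}G_j[i].
\]
These matrices are positive definite because the cores have minimal size. The cost so far is $O(npr^2(r+\log p))$. The merged cores $C_k[(i,i')]=G_{2k-1}[i]G_{2k}[i']$ are right-orthonormal. We do not form them in full.

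Suppose that, before step $k$ of the sweep, the cores $C_1,\dots,C_k$ are unchanged and the later cores are right-orthonormal. Then block $i$ of the unfolding is $L\,C_k[i]\,Q$, where $L^TL=\Sigma_{2k-2}$ and $QQ^T=I$. Put $\alpha=\Sigma_{2k-2}^{1/2}$. In Definition~\ref{def:bal} we may take $U=L\alpha^{-1}$ and $x_i=\alpha C_k[i]Q$, and then $\rho=\alpha^2$. The step therefore changes only core $k$, and replaces it by
\[
\alpha^{-1}\Bal\big([\alpha C_k[1]\,|\cdots|\,\alpha C_k[D]];\,S_k,S_k'\big).
\]
This core has the same bond sizes, and it is right-orthonormal by \eqref{eq:gram}. So the supposition holds at the next step. Since $\rho$ is known, only the $2m$ selected matrices $C_k[i]$ are needed. The step, including the test for goodness, costs $O(mr^3)$.

With right-orthonormal cores, a prefix of indices extends to a nonzero entry exactly when its partial product is nonzero. So one pass finds the sign needed when a selection is not good, and the output then has rank one. Finally, sum over the rounds. The number of modes halves each time, $p=d$ in the first round, and $p=2m$ afterwards. The count of signs and indices is obtained in the same way.
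\end{proof}

\subsubsection{Inner products}

The next lemma bounds the bias of a whole sweep independently of the number of modes.

\begin{lemma}\label{lem:sweep}
In a sweep, the block Gram matrices $X_iX_i^T$ at step $k$ are those of the unfolding $\TX^{\langle k-1\rangle}$ of the initial tensor.

Let $\TX,\TY$ be unit tensors with $n$ modes of dimension $D$, such that $\TX^{\langle k-1\rangle}$ and $\TY^{\langle k-1\rangle}$ are $\Lambda$-flat for all $k\in[n]$. Sweep both with the same independent selections, where $S_k,S_k'$ satisfy the hypotheses of Lemma~\ref{lem:step} for these two unfoldings. Let $c$ and $c'$ be the inner products before and after the sweep. If $\lambda=4\Lambda/m\le1/9$, then
\[
|\E c'-c|\le3\lambda(1-c^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gram}, step $j$ preserves the Gram matrix of the rows of $\TX^{\langle j-1\rangle}$. For $k\le j-1$, the Gram matrix of the rows of $\TX^{\langle k\rangle}$ is a partial trace of that matrix, so it is preserved too. Its diagonal blocks are the matrices $X_iX_i^T$ of step $k$. This proves the first claim. It follows that Lemma~\ref{lem:step} applies at every step, conditionally on the steps already performed.

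Let $\TX_k,\TY_k$ be the tensors just before step $k$, and let $\TX_0,\TY_0$ be the final ones. Put $\Phi_k=\Phi(\TX_k^{\langle k\rangle},\TY_k^{\langle k\rangle})$. Let $X=[X_1|\cdots|X_D]$ and $Y=[Y_1|\cdots|Y_D]$ be the matrices treated at step $k$, and let $\Delta_k$ be their value of \eqref{eq:Delta}.

The unfolding $\TX_k^{\langle k\rangle}$ consists of the same blocks $X_i$, stacked vertically. Transposition changes the sign of $\Phi$. By Lemma~\ref{lem:formulas}, $\Phi$ is therefore \emph{superadditive} under vertical stacking, and
\[
\Phi_k\ge\sum_i\Phi(X_i,Y_i)=\Phi(X,Y)+\Delta_k .
\]
The first claim of Lemma~\ref{lem:step} now gives $\E\Phi_{k-1}\le\E\Phi_k-(1-\lambda)\E\Delta_k$. Sum over $k$ and use the second claim. With $b=|\E c'-c|$, we obtain
\[
b\le\lambda\sum_{k=1}^n\E\Delta_k\le\frac\lambda{1-\lambda}\,(\Phi_n-\E\Phi_0).
\]
For two unit columns with inner product $c$, we have $A=c^2$ and $B=1$. Hence $\Phi_n=1-c^2$ and, by transposition, $\Phi_0=c'^2-1$. Also
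\begin{equation}\label{eq:jensen}
\E(1-c'^2)\le1-(\E c')^2\le1-c^2+2b .
\end{equation}
Thus $(1-3\lambda)b\le2\lambda(1-c^2)$, which proves the lemma.
\end{proof}

In an actual round, flatness and goodness hold only with high probability. The following lemma accounts for this.

\begin{lemma}\label{lem:round}
Let $\nu\ge1$ be an integer, $\Lambda=11r\nu^2$, $m\ge48\Lambda\nu$ and $\lambda=4\Lambda/m$. Apply one round to two unit tensors of TT rank at most $r$ with $2n\le N$ modes of dimension $p$. Their inner products $c$ before and $c'$ after the round satisfy
\[
|\E c'-c|\le3\lambda(1-c^2)+2N(p^2+20\Lambda r)e^{-\nu}.
\]
\end{lemma}

\begin{proof}
\emph{Flatness.} Fix one of the tensors and one $k\in[n]$. Condition on the signs of all modes other than $2k-1$ and $2k$, and apply their transforms. The unfolding with rows indexed by the first $2k-2$ modes then has the form $U\rho^{1/2}V$, where $V$ has at most $r$ rows and these are orthonormal. Split $V$ into blocks $V_{ab}$ according to the two remaining untransformed modes. Their transforms leave $\rho$ unchanged and replace each block by a matrix of the form
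\[
V'=p^{-1}\sum_{a,b}\pm\,\sigma_a\sigma'_b\,V_{ab},
\]
with fixed signs $\pm$ and independent uniform signs $\sigma_a,\sigma'_b$. Two applications of \eqref{eq:khin}, with Minkowski's inequality between them, give $(\E\|V'\|^{2\nu})^{1/\nu}\le4\nu^2r/D$. Since $4e<11$, Markov's inequality gives $\|V'\|^2\le\Lambda/D$ except with probability $e^{-\nu}$. In that case the block Gram matrix $\rho^{1/2}V'V'^T\rho^{1/2}$ is at most $(\Lambda/D)\rho$.

By a union bound, both merged tensors satisfy the flatness hypothesis of Lemma~\ref{lem:sweep} except with probability $Np^2e^{-\nu}$. Fix signs for which they do.

\emph{Goodness.} Put $\beta=4re^{-\nu}$. We may assume $4\Lambda\beta\le1$, since otherwise the claimed bound exceeds $2$. Consider one of the $2n$ selections, say $S$ with weight vector $w$. By the first claim of Lemma~\ref{lem:sweep}, its goodness is tested against fixed matrices. Let $\mathsf{Bad}$ be the event that it is not good for both tensors. Theorem~\ref{thm:chernoff} with $L=\Lambda/m$ gives $\Pr[\mathsf{Bad}]\le\beta$.

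For the analysis only, we modify $S$ so that it is always good and still unbiased. Toss an independent coin with probability $4\Lambda\beta$ of heads, and let $\mathsf N$ be the union of heads and $\mathsf{Bad}$. Outside $\mathsf N$, keep $S$. On $\mathsf N$, replace it by the fixed list $(i,\bar w_i)_{i\in[D]}$, where $\bar w=\E[w\mid\mathsf N]$. The new weight vector is a conditional expectation of $w$, so it still satisfies \eqref{eq:moments}.

To see that the fixed list is good, let $J=\rho^{-1/2}\rho_w\rho^{-1/2}-I$. Then $\E J=0$, and flatness gives $\|J\|_{\rm op}\le\Lambda$. Since the coin is independent of $J$,
\[
\big\|\E[J\mid\mathsf N]\big\|_{\rm op}=\frac{(1-4\Lambda\beta)\,\big\|\E[J\,1_{\mathsf{Bad}}]\big\|_{\rm op}}{\Pr[\mathsf N]}\le\frac{\Lambda\beta}{4\Lambda\beta}=\frac14 .
\]
The same holds for the other tensor.

The modified selections are independent and satisfy the hypotheses of Lemma~\ref{lem:sweep}, and $\lambda\le1/12$. The modified sweep agrees with the actual round on both tensors except with probability $2n\cdot5\Lambda\beta\le20N\Lambda re^{-\nu}$. All inner products lie in $[-1,1]$, so each exceptional event contributes at most twice its probability.
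\end{proof}

\begin{theorem}\label{thm:mean}
There is an absolute constant $C$ with the following property. Let $\gamma,\delta\in(0,1]$ and $\nu=\lceil C\log(Ndr/(\gamma\delta))\rceil$, and let $m$ be the least power of two with $m\ge528\,r\nu^3/\gamma$. Then for all nonzero $\TX,\TY$ of TT rank at most $r$, at angle $\theta$,
\[
\big|\E\ip{F(\TX)}{F(\TY)}-\ip\TX\TY\big|\le\Big(\frac\gamma2\sin^2\theta+\delta\Big)\|\TX\|\|\TY\| .
\]
Consequently, for all $\TX,\TY$ of TT rank at most $r$,
\begin{equation}\label{eq:meansq}
\big|\E\|F(\TX)-F(\TY)\|^2-\|\TX-\TY\|^2\big|\le\gamma\|\TX-\TY\|^2+2\delta\|\TX\|\|\TY\| .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:exact}, we may assume that both tensors have norm one. They keep norm one and TT rank at most $r$ through all $\ell=\log_2N\le\nu$ rounds. So Lemma~\ref{lem:round} applies to each round, conditionally on the earlier ones, with $\lambda\le\gamma/(12\nu)$.

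Let $\eta$ be the additive term of that lemma for $p=\max\{d,2m\}$. Then $2\ell\eta=O(Nd^2r^2\gamma^{-2}\nu^7e^{-\nu})$, which is at most $\delta$ if $C$ is large enough. Let $c_j$ be the inner product after $j$ rounds, and let $b=\max_j|\E c_j-c_0|$. As in \eqref{eq:jensen}, $\E(1-c_j^2)\le\sin^2\theta+2b$. Summing over the rounds gives
\[
b\le3\lambda\ell(\sin^2\theta+2b)+\ell\eta\le\frac\gamma4\sin^2\theta+\frac b2+\frac\delta2 .
\]
This is the first claim. The second follows from \eqref{eq:exact} and the inequalities
\[
\|\TX\|\|\TY\|\sin^2\theta\le2\|\TX\|\|\TY\|(1-\cos\theta)\le\|\TX-\TY\|^2 .
\]
If one of the tensors is zero, the left side of \eqref{eq:meansq} vanishes.
\end{proof}

\subsubsection{Distances}

Theorem~\ref{thm:mean} controls only expectations, while hashing needs concentration. Our main theorem obtains it by applying \eqref{eq:meansq} along the whole line through the two inputs. Far out on this line, exact preservation of norms leaves no room for fluctuation.

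\begin{theorem}\label{thm:main}
Let $\varepsilon,\zeta\in(0,1/2]$ and $r\ge1$. There is a choice of
\[
m=O\Big(\frac r{\varepsilon^2}\log^5\frac{Ndr}{\varepsilon\zeta}\Big)
\]
such that, for all $\TX,\TY$ of TT rank at most $r$,
\[
\Big(\E\big(\|F(\TX)-F(\TY)\|-\|\TX-\TY\|\big)^2\Big)^{1/2}\le\varepsilon\max\{\|\TX-\TY\|,\ \zeta\|\TX\|\}.
\]
The map $F$ is stored in $\tO(N(d+r/\varepsilon^2))$ bits. On an input in CP or TT format of rank at most $r$, it is evaluated in time $\tO(Nr^3(d+r/\varepsilon^2))$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil\log_2(4/(\varepsilon\zeta))\rceil$ and $K=2^\ell$. Choose $m$ by Theorem~\ref{thm:mean} for rank $2r$, with $\gamma=\varepsilon^2/(16\ell^2)$ and $\delta=\gamma/(8K^2)$. This gives the stated bound on $m$, and Lemma~\ref{lem:time} gives the space and time.

Put $\TZ=\TY-\TX$. The case $\TX=\TY=0$ is trivial, so by homogeneity we may assume $\max\{\|\TZ\|,\zeta\|\TX\|\}=1$. For $0\le t\le K$, the tensor $\TX+t\TZ$ is a linear combination of $\TX$ and $\TY$. It therefore has TT rank at most $2r$, and its norm is at most $1/\zeta+K\le2K$. Let $f_t=F(\TX+t\TZ)$. For integers $0\le s<t\le K$, \eqref{eq:meansq} gives
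\[
\big|\E\|f_t-f_s\|^2-(t-s)^2\|\TZ\|^2\big|\le2\gamma(t-s)^2 .
\]
For integers $1\le t\le K/2$, the parallelogram law then yields
\[
\E\|f_{2t}-2f_t+f_0\|^2=2\E\|f_{2t}-f_t\|^2+2\E\|f_t-f_0\|^2-\E\|f_{2t}-f_0\|^2\le16\gamma t^2 .
\]
Let $z_t=(f_t-f_0)/t$. Since $z_{2t}-z_t=(f_{2t}-2f_t+f_0)/(2t)$, we get $\E\|z_{2t}-z_t\|^2\le4\gamma$. The triangle inequality over $t=1,2,4,\dots,K/2$ gives
\[
\big(\E\|z_1-z_K\|^2\big)^{1/2}\le2\ell\sqrt\gamma=\varepsilon/2 .
\]
By \eqref{eq:exact}, $\|f_K\|=\|\TX+K\TZ\|$ and $\|f_0\|=\|\TX\|$. So every realization satisfies
\[
\big|\|z_K\|-\|\TZ\|\big|\le2\|\TX\|/K\le2/(\zeta K)\le\varepsilon/2 .
\]
Since $z_1=F(\TY)-F(\TX)$, the last two displays prove the theorem.
\end{proof}

\begin{remark}
The theorem also covers complex matrix product states of bond dimension $r$. Store the real and imaginary parts along one extra mode. The resulting real tensors have TT rank at most $2r$ and the same pairwise distances.
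\end{remark}

From now on, $F$ has the parameters of Theorem~\ref{thm:main}, and $\mathbf a\in\R^{2m}$ is an independent standard Gaussian vector.

\subsection{BT-E2LSH}

\begin{definition}[BT-E2LSH]
For $\omega>0$ and an independent $b$ uniform on $[0,\omega]$, let
\[
g(\TX)=\Big\lfloor\frac{\ip{\mathbf a}{F(\TX)}+b}\omega\Big\rfloor .
\]
\end{definition}

The next theorem compares this hash with E2LSH applied to the full vector of $d^N$ entries.

\begin{theorem}\label{thm:e2lsh}
Let $\TX\ne\TY$ have TT rank at most $r$, and suppose that $s=\|\TX-\TY\|\ge\zeta\min\{\|\TX\|,\|\TY\|\}$. Then, with $\varphi$ as in \eqref{eq:phi},
\[
(1-\varepsilon)\varphi(s)\le\Pr[g(\TX)\ne g(\TY)]\le(1+\varepsilon)\varphi(s).
\]
For $0<R_1<R_2$, on tensors of TT rank at most $r$ and norm at most $R_1/\zeta$, the hash $g$ is
\[
\big(R_1,\ R_2,\ 1-(1+\varepsilon)\varphi(R_1),\ 1-(1-\varepsilon)\varphi(R_2)\big)\text{-sensitive}.
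\]
\end{theorem}

\begin{proof}
Let $s'=\|F(\TX)-F(\TY)\|$. Conditioning on $F$ shows that the probability of separation is $\E\varphi(s')$. The function $\varphi$ is concave and increasing, with $\varphi(0)=0$. Hence $|\varphi(s')-\varphi(s)|\le\varphi(s)\,|s'-s|/s$. Theorem~\ref{thm:main}, with the tensor of smaller norm in the role of $\TX$, gives $\E|s'-s|\le\varepsilon s$. This proves the first claim, and with it the sensitivity bound for distances at least $R_2$.

For distances at most $R_1$, Theorem~\ref{thm:main} gives $\E s'\le(1+\varepsilon)R_1$. By concavity, $\E\varphi(s')\le\varphi((1+\varepsilon)R_1)\le(1+\varepsilon)\varphi(R_1)$.
\end{proof}

A search structure needs many hash values per query. It is enough to sketch the query logarithmically many times and to hash the resulting short vector.

\begin{corollary}\label{cor:ann}
Consider $n$ data tensors of TT rank at most $r$ and norm at most $R_1/\zeta$. Let $K=\lceil3\varepsilon^{-1}\ln(10n)\rceil$, and let $\bar F=K^{-1/2}(F_1,\dots,F_K)$ for independent copies $F_j$ of $F$. Fix a query $\TY$ of TT rank at most $r$ and a data tensor $\TX^*$ within distance $R_1$ of it. With probability at least $3/4$, we have $\|\bar F(\TX^*)-\bar F(\TY)\|\le(1+3\varepsilon)R_1$, and every data tensor $\TX$ with $\|\TX-\TY\|\ge R_1$ satisfies
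\[
\|\bar F(\TX)-\bar F(\TY)\|\ge(1-2\varepsilon)\|\TX-\TY\| .
\]
\end{corollary}

\begin{proof}
For a data tensor at distance $s$ from $\TY$, let $s_j$ be the distance of their images under $F_j$. The distance under $\bar F$ is the root mean square of the $s_j$.

For $\TX^*$, this is at most $s+(K^{-1}\sum_j(s_j-s)^2)^{1/2}$. By Theorem~\ref{thm:main} and Markov's inequality, the second term exceeds $3\varepsilon R_1$ with probability at most $1/9$.

If $s\ge R_1$, the variables $\max\{0,1-s_j/s\}$ are independent, lie in $[0,1]$ and have mean at most $\varepsilon$. By the Chernoff bound, their average exceeds $2\varepsilon$ with probability at most $e^{-K\varepsilon/3}\le1/(10n)$. Otherwise the mean of the $s_j$, and so their root mean square, is at least $(1-2\varepsilon)s$. A union bound completes the proof.
\end{proof}

\begin{remark}
Thus $c$-approximate near neighbour search among tensor trains reduces to the Euclidean problem with approximation factor $c(1-2\varepsilon)/(1+3\varepsilon)$, in dimension $\tO(r\varepsilon^{-3}\log n)$. The reduction costs $\tO(Nr^3(d+r/\varepsilon^2)\varepsilon^{-1}\log n)$ per tensor.
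\end{remark}

\subsection{BT-SRP}

\begin{definition}[BT-SRP]
Let $h(\TX)=1$ if $\ip{\mathbf a}{F(\TX)}>0$, and let $h(\TX)=0$ otherwise.
\end{definition}

This hash follows the SimHash law, with an error that shrinks for nearly parallel and nearly opposite inputs.

\begin{theorem}\label{thm:srp}
For all nonzero $\TX,\TY$ of TT rank at most $r$, at angle $\theta$,
\[
\Big|\Pr[h(\TX)=h(\TY)]-\Big(1-\frac\theta\pi\Big)\Big|\le\varepsilon\max\big\{\min\{\theta,\pi-\theta\},\ \zeta\big\}.
\]
\end{theorem}

\begin{proof}
Let $\theta'$ be the angle between $F(\TX)$ and $F(\TY)$. The collision probability is $1-\E\theta'/\pi$. By \eqref{eq:exact}, we may assume that both tensors have norm one. Replacing $\TY$ by $-\TY$ replaces $\theta,\theta'$ by $\pi-\theta,\pi-\theta'$, so we may also assume $\theta\le\pi/2$.

Let $s=\|\TX-\TY\|\le\min\{\theta,\sqrt2\}$ and $s'=\|F(\TX)-F(\TY)\|$. Then $\theta=\psi(s)$ and $\theta'=\psi(s')$, where $\psi(s)=2\arcsin(s/2)$ is convex and increasing on $[0,2]$. Its secant slope between $s$ and $s'$ is at most its secant slope between $\sqrt2$ and $2$, which is $\pi/(4-2\sqrt2)<\pi$. By Theorem~\ref{thm:main},
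\[
\E|\theta'-\theta|/\pi\le\E|s'-s|\le\varepsilon\max\{\theta,\zeta\}.\qedhere
\]
\end{proof}

\begin{remark}
For either family, a hashcode of $K$ independent values takes space $\tO(KN(d+r/\varepsilon^2))$ and time $\tO(KNr^3(d+r/\varepsilon^2))$. When $d\ge r/\varepsilon^2$, these bounds are $\tO(KNd)$ and $\tO(KNdr^3)$. Up to logarithms, they are the bounds stated in \cite{VP} for projection tensors of constant rank.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Tensors of low CP or TT rank can be hashed with the collision probabilities of E2LSH and SRP, to any prescribed accuracy, in time nearly linear in their order. The width of order $N$ used by the known linear sketches becomes unnecessary once a Gram matrix is restored after each compression.

The method has costs of its own. It needs a bound on the input rank in advance, and its sketches cannot be added exactly. It also has one more factor of $r$ in its running time than the recursive sketch, and we have not optimized constants or logarithms. We leave open whether the factor of $r$ can be removed, and whether the telescoping argument extends from trains to general tree tensor networks.

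\end{document}
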